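# On Stable Attainment in Minimizing a Quadratically Constrained Ratio of Two Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle gave a sufficient condition for a ratio of two quadratic functions, whose denominator has a positive definite homogenization, to attain its infimum under finitely many nonconvex quadratic inequalities. We prove that their condition is necessary and sufficient for attainment to survive all small perturbations of the numerator and the constraints under which the optimal value does not jump upward. We then relate the margin in the condition, the distance to unsolvable problems and the norm of the solution by inequalities with optimal exponents and absolute constants. Finally, after a Gaussian perturbation of the numerator and of every constraint, the problem is almost surely either infeasible or satisfies the condition. The norm of the solution and the margin obey tail bounds that are polynomial in the dimension and the number of constraints.

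## 1. Introduction

This paper is concerned with the existence of optimal solutions of

$$\text{(QCRQ)}\qquad \inf_{x\in\mathbb R^n}\left\{\frac{f_1(x)}{f_2(x)}: g_i(x)\le 0,\ i=1,\dots,m\right\}.$$

Here $f_1,g_1,\dots,g_m$ are arbitrary quadratic functions, and $f_2$ is a quadratic function with a positive definite homogenization. Beck and Teboulle [2, Theorem 3.2] associate with (QCRQ) a homogeneous problem (H) and its restriction $(\mathrm H_0)$ to the points at infinity, both recalled in Section 2. They prove that if

$$\operatorname{val}(\mathrm H)<\operatorname{val}(\mathrm H_0),\tag{1}$$

then (QCRQ) has an optimal solution, which can be read off from (H). This leaves open how far (1) is from being necessary, how large the solution can be, and how often (1) holds with a reasonable margin.

We address these questions for all $m$ and $n$, with no convexity assumption. In Section 3 we turn the theorem into an equivalence: (1) holds exactly when all nearby problems whose optimal value is not much larger are solvable (Theorem 3.3). We also prove a quantitative form. Normalize $f_2(x)=1+\|x\|^2$, and let the remaining data have norm one. If $\gamma$ is the margin in (1) and $\rho$ is the distance to the unsolvable problems, then

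$$\gamma\le\rho\le5\gamma^{1/3},\qquad \sqrt{1+\|x^*\|^2}\le 2/\rho$$

for every optimal solution $x^*$ (Theorem 3.4). The exponents and the constant 2 are best possible.

In Section 4 we add Gaussian noise of size $\sigma\le1$ to the numerator and to every constraint. Almost surely, the resulting problem is infeasible or satisfies (1). The probability that it has a solution of norm at least $R$ is at most $9\sqrt{n(m+1)}/(\sigma R)$, and a second bound depends only polylogarithmically on $m$ (Theorem 4.2). The probability that it is feasible with $\gamma<t$ is at most a polynomial in $n,m,1/\sigma$ times $\sqrt t$ (Theorem 4.3).

**Notation.** Throughout, $n\ge1$, $m\ge0$ and $N=n+1$. The unit sphere of $\mathbb R^N$ is $S$. Its points are written $w=(z,s)$ with $s=e^Tw$, where $e$ is the last coordinate vector. A point with $s=0$ is *at infinity*. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[A,B]=AB-BA$. An infeasible problem has value $+\infty$.

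## 2. Motivation, Problem Formulation and Examples

### 2.1. Motivation

Problem (QCRQ) contains the total least squares problem and its regularized versions. In the unconstrained case, (1) is the singular value gap condition of Golub and Van Loan [9], and the gap also governs the sensitivity of the solution. It is natural to seek such a theory in the presence of constraints.

Exact attainment criteria for a single constraint, one-sided or two-sided, were developed by Xia [19] and by Nguyen, Sheu and Xia [13]; see also Wang, Sheu and Nguyen [18]. For general semialgebraic problems there are criteria based on tangency varieties [12]. These results concern a fixed instance. Deciding attainment is NP-hard already for a linear objective under quadratic constraints [1].

For many constraints, the closest results known to us are qualitative. Guo, Wang and Zhou [10] show that homogenization of a rational program is exact for generic constraints. Huang, Nie and Yuan [11] show that generic polynomial programs have no minimizers at infinity.

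Our point of view comes from linear programming. Renegar [15] bounded solutions in terms of the distance to ill-posedness. Dunagan, Spielman and Teng [7] estimated that distance in the smoothed model of [16]. Those results rely on convexity. The general estimate of Bürgisser, Cucker and Lotz [5] does not, but it involves the degree of a hypersurface containing the ill-posed data, and the algebraic degree of quadratically constrained problems grows exponentially with the number of active constraints [14]. We avoid such degrees by using the fact that (H) is equivariant under rotations of $\mathbb R^N$.

### 2.2. Problem Formulation

After an affine change of variables and division of all the functions by $\min f_2$, we may assume that

$$f_2(x)=1+\|x\|^2.$$

This affects neither attainment nor (1). The denominator is never perturbed.

The data form a tuple $M=(M_0,\dots,M_m)$ of symmetric $N\times N$ matrices, where $f_1(x)=(x,1)^TM_0(x,1)$ and $g_i(x)=(x,1)^TM_i(x,1)$. Put $\|M\|=\max_i\|M_i\|$. For an orthogonal matrix $U$, put $M^U=(UM_iU^T)_{i=0}^m$.

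Let $\lambda(M)$ be the value of (QCRQ). We call $M$ *solvable* if (QCRQ) is feasible and attains its infimum. The *distance to unsolvability* is

$$\rho(M)=\inf\{\|M'-M\|: M'\text{ is not solvable}\}.$$

For $t\in\mathbb R$ define

$$\begin{aligned}
v(t)&=\min\{w^TM_0w: w\in S,\ w^TM_iw\le t,\ i=1,\dots,m\},\\
v_0(t)&=\min\{w^TM_0w: w\in S,\ s=0,\ w^TM_iw\le t,\ i=1,\dots,m\}.
\end{aligned}$$

Both functions are nonincreasing and, by compactness, right-continuous. Problems (H) and $(\mathrm H_0)$ are the ones defining $v(0)$ and $v_0(0)$.

The feasible points of (H) with $s\ne0$ correspond, through $x=z/s$, to those of (QCRQ), with the same objective value. Hence $v(0)\le\lambda(M)$. This correspondence also gives the theorem of Beck and Teboulle.

**Theorem 2.1 ([2]).** *If (1) holds, then $M$ is solvable and $\lambda(M)=v(0)$. Every optimal solution $(z,s)$ of (H) has $s\neq0$, and the vectors $z/s$ are the optimal solutions of (QCRQ).*

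We measure the *margin* in (1) by

$$\gamma(M)=\sup\{t\ge0: v(-t)+t<v_0(t)-t\},\tag{2}$$

with $\sup\emptyset=0$. If the inequality in (2) holds at $t$, it holds on $[0,t]$. In particular, $\gamma(M)>0$ implies (1), with $\operatorname{val}(\mathrm H_0)-\operatorname{val}(\mathrm H)\ge2\gamma(M)$.

### 2.3. Examples

1. **A single solvable instance need not satisfy (1).** Take $m=0$ and $f_1=f_2$. A converse to Theorem 2.1 must therefore assume more than solvability.

2. **Condition (1) permits very large solutions.** Take $f_1(x)=x_n^2$, and write the equations $x_1=2$ and $x_{j+1}=x_j^2$, $j<n$, as $2n$ inequalities. Then $\operatorname{val}(\mathrm H)<1=\operatorname{val}(\mathrm H_0)$. The coefficients are small integers, yet $\|x^*\|\ge2^{2^{n-1}}$.

## 3. Homogenization and Stable Attainment

### 3.1. Moving an Optimal Solution to Infinity

An optimal solution of (H) at infinity need not be a limit of feasible points with $s\ne0$. The next lemma shows that it nevertheless causes nonattainment after an arbitrarily small perturbation.

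**Lemma 3.1.** *Suppose that (H) has an optimal solution $\bar w$ at infinity. Then there are data $M^k\to M$ for which (QCRQ) is feasible but not solvable, and $\lambda(M^k)\to v(0)$. In particular, $\rho(M)=0$.*

**Proof.** Adding $\eta(I-\bar w\bar w^T)$ to $M_0$, with $\eta>0$, preserves $v(0)$ and makes $\pm\bar w$ the only optimal solutions. By a diagonal argument we may assume that they are the only ones from the start.

The function $v$ is finite and monotone on $[0,\infty)$, so it has positive continuity points $t_k\downarrow0$. Put

$$O_k=\{w\in S:w^TM_iw<t_k,\ i=1,\dots,m\}.$$

Fix $k$ and let $t\uparrow t_k$. The minimizers defining $v(t)$ lie in $O_k$. By continuity of $v$ at $t_k$, they have a cluster point $w_k\in\overline{O_k}$ that is a minimizer for $v(t_k)$.

Every cluster point of $(w_k)$ is optimal for (H). After changing signs we thus have $w_k\to\bar w$. Choose orthogonal matrices $U_k\to I$ with $U_kw_k=\bar w$, and set

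$$M_0^k=U_k\big(M_0+t_k(I-w_kw_k^T)\big)U_k^T,\qquad M_i^k=U_k(M_i-t_kI)U_k^T\quad(i\ge1).$$

Then $M^k\to M$. The homogeneous problem for $M^k$ has value $v(t_k)$, and its only optimal solutions are $\pm\bar w$. Its feasible set contains the relatively open set $U_kO_k$. The closure of this set contains $\bar w$, and the points with $s\ne0$ are dense in it. Hence (QCRQ) with data $M^k$ is feasible and has the unattained infimum $v(t_k)$. Finally, $v(t_k)\to v(0)$. □

**Lemma 3.2.** *For every $w=(z,s)\in S$ there is an orthogonal matrix $U$ such that $Uw$ is at infinity and*

$$\|UAU^T-A\|\le2|s|\,\|A\|\quad\text{for every symmetric }A.$$

**Proof.** In a plane containing $w$ and $e$, rotate $w$ into $e^\perp$ through the angle $\theta=\arcsin|s|$. Let $U$ be this rotation, extended by the identity. The matrix $U-(\cos\theta)I$ is normal, and its eigenvalues are among $\pm\mathrm i\sin\theta$ and $1-\cos\theta$. Its norm is therefore $\sin\theta$. Thus

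$$\|UAU^T-A\|=\|[U-(\cos\theta)I,A]\|\le2|s|\,\|A\|.\qquad\square$$

### 3.2. A Necessary and Sufficient Condition

**Theorem 3.3.** *Suppose that (QCRQ) is feasible. The following are equivalent.*

*(i)* $\operatorname{val}(\mathrm H)<\operatorname{val}(\mathrm H_0)$.

*(ii) There is $\varepsilon>0$ such that every $M'$ with $\|M'-M\|\le\varepsilon$ and $\lambda(M')\le\lambda(M)+\varepsilon$ is solvable.*

**Proof.** Assume (i). Then $\lambda(M)=v(0)$. By right-continuity there is $\varepsilon>0$ with $v(0)+\varepsilon<v_0(\varepsilon)-\varepsilon$. For $M'$ as in (ii), the corresponding homogeneous problems satisfy

$$\operatorname{val}(\mathrm H')\le\lambda(M')\le v(0)+\varepsilon<v_0(\varepsilon)-\varepsilon\le\operatorname{val}(\mathrm H_0').$$

So $M'$ is solvable by Theorem 2.1.

If (i) fails, then $v_0(0)=v(0)<\infty$, and (H) has an optimal solution at infinity. Lemma 3.1 gives unsolvable data $M^k\to M$ with $\lambda(M^k)\to v(0)\le\lambda(M)$. Hence (ii) fails. □

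We now allow all perturbations and make the equivalence quantitative. The quadratic penalty in the proof is in the spirit of the smooth variational principle [4].

**Theorem 3.4.** *For all data $M$,*

$$\gamma(M)\le\rho(M)\le5\,\|M\|^{2/3}\gamma(M)^{1/3}.\tag{3}$$

*Moreover, $\rho(M)>0$ if and only if some $x$ satisfies*

$$g_i(x)<0\quad(i=1,\dots,m),\qquad f_1(x)/f_2(x)<\operatorname{val}(\mathrm H_0).\tag{4}$$

*In that case, for every optimal solution $x^*$,*

$$\operatorname{val}(\mathrm H_0)-\operatorname{val}(\mathrm H)\ge\frac{2\rho(M)^3}{125\|M\|^2},\qquad \sqrt{1+\|x^*\|^2}\le\frac{2\|M\|}{\rho(M)}.\tag{5}$$

**Proof.** Suppose that the inequality in (2) holds at $t$ and that $\|M'-M\|\le t$. Then

$$\operatorname{val}(\mathrm H')\le v(-t)+t<v_0(t)-t\le\operatorname{val}(\mathrm H_0'),$$

so $M'$ is solvable. Hence $\gamma(M)\le\rho(M)$. Lemma 3.1 gives $\rho(0)=0$, and therefore $\rho(M)\le\|M\|$.

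For the upper bound in (3), assume $M\ne0$ and let $t>\gamma(M)$. Then

$$v_0(t)\le v(-t)+2t.\tag{6}$$

If $v(-t)=\infty$, adding $tI$ to each constraint matrix makes the problem infeasible, so $\rho(M)\le t$.

Otherwise, put $\ell=v(-t)+t$ and

$$h(w)=\max\{w^TM_0w-\ell,\ w^TM_1w,\dots,w^TM_mw\}.$$

The definition of $v(-t)$ gives $h\ge-t$ on $S$. By (6), $h\le t$ at some point at infinity. Let $\kappa=(2t\|M\|^2)^{1/3}$, and let $\bar w=(\bar z,\bar s)$ minimize $h(w)+\kappa s^2$ on $S$, with minimum $\eta$. Then

$$|\eta|\le t,\qquad \kappa\bar s^2\le2t.$$

For $\varepsilon>0$ define

$$\Delta=\kappa ee^T-\eta I+\varepsilon(I-\bar w\bar w^T),\qquad M_i'=M_i+\Delta\quad(i=0,\dots,m).$$

The function $h(w)+w^T\Delta w$ vanishes at $\pm\bar w$ and is positive elsewhere on $S$. Thus $\bar w$ is feasible for $(\mathrm H')$ with objective value at most $\ell$, while every feasible point other than $\pm\bar w$ has value greater than $\ell$. So $\bar w$ is optimal for $(\mathrm H')$.

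Take $U$ from Lemma 3.2 for $\bar w$. By Lemma 3.1, $\rho((M')^U)=0$. Consequently

$$\rho(M)\le\|M^U-M\|+\|\Delta\|\le2\|M\|\sqrt{2t/\kappa}+\kappa+t+\varepsilon=3\kappa+t+\varepsilon.$$

In both cases we obtain $\rho(M)\le3(2t\|M\|^2)^{1/3}+t$. Let $t\downarrow\gamma(M)$. Since $\gamma(M)\le\|M\|$ and $3\cdot2^{1/3}+1<5$, inequality (3) follows.

If $\gamma(M)>0$, take $0<t<\gamma(M)$. A minimizer $(z,s)$ for $v(-t)$ has value less than $v_0(0)$. Hence $s\ne0$, and $z/s$ satisfies (4). Conversely, if $x$ satisfies (4), then $v(-t)\le f_1(x)/f_2(x)$ for small $t>0$. Right-continuity of $v_0$ then gives $\gamma(M)>0$. By (3), this proves the stated equivalence.

The first inequality in (5) follows from (3) and the observation after (2). For the second, Theorem 2.1 shows that $x^*$ corresponds to an optimal solution of (H) with $|s|=(1+\|x^*\|^2)^{-1/2}$. Take $U$ from Lemma 3.2 for this solution. Lemma 3.1 gives $\rho(M^U)=0$, whence $\rho(M)\le2|s|\,\|M\|$. □

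Condition (4) immediately yields the following.

**Corollary 3.5.** *Suppose that the feasible set is nonempty and that the strictly feasible points are dense in it, as happens for convex constraints with a Slater point. Then (1) holds if and only if all data sufficiently close to $M$ are solvable.*

**Example 3.6 (The exponent $1/3$ is optimal).** Let $n=1$, $0<a\le1$, and

$$f_1(x)=a(x^2-1),\qquad g_{1,2}(x)=\pm2x-a(x^2+1),\qquad g_3(x)=1-x^2.$$

Then $\|M\|=1+a$. Write $z^2-s^2=\cos\phi$ and $2zs=\sin\phi$. Problem (H) minimizes $a\cos\phi$ subject to $|\sin\phi|\le a$ and $\cos\phi\ge0$, and infinity corresponds to $\phi=0$. Thus

$$2\gamma(M)\le\operatorname{val}(\mathrm H_0)-\operatorname{val}(\mathrm H)=a-a\sqrt{1-a^2}\le a^3.$$

After a perturbation of norm at most $a/2$, the two points with $\sin\phi=\pm a/2$ and $\cos\phi>0$ remain feasible. The objective becomes $\beta_0+\beta_1\cos\phi+\beta_2\sin\phi$ with $\beta_1>0$. Its average over these two points is less than its value at $\phi=0$, so (1) persists. Hence $\rho(M)\ge a/2$. Letting $a\downarrow0$ shows that neither the exponent $1/3$ in (3) nor the cube in (5) can be improved.

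**Example 3.7 (The other two bounds are sharp).** Let $m=0$. For $M_0=\operatorname{diag}(1,a,0)$ with $0<a\le1$, we have $\gamma=a/2$. Lemma 3.1 applied to $\operatorname{diag}(1,a/2,a/2)$ gives $\rho\le a/2$. So $\gamma=\rho$.

Next let $n=1$ and $M_0=I-2ww^T$, where $w=(\cos\theta,\sin\theta)$ and $\theta>0$ is small. An unsolvable $2\times2$ matrix has $(1,0)$ as an eigenvector and is therefore diagonal. Hence $\rho\ge\sin2\theta$ and $\rho\sqrt{1+|x^*|^2}\ge2\cos\theta$. Since $\|M\|=1$, the constant 2 in the norm bound is optimal.

## 4. Attainment under Random Perturbations

Equip the data space with the inner product $\langle A,B\rangle=\sum_{i=0}^m\operatorname{Tr}(A_iB_i)$. Throughout this section,

$$M=\bar M+\sigma G,\qquad \|\bar M\|\le1,\quad 0<\sigma\le1,\tag{7}$$

where $\bar M$ is fixed and otherwise arbitrary, and $G$ is a standard Gaussian vector in the data space. Let $p$ be the density of $M$.

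Let $\mathcal F$ be the set of data for which (H) is feasible. Outside $\mathcal F$, (QCRQ) is infeasible. Let $\mathcal G\subseteq\mathcal F$ consist of the data for which (H) has exactly one pair of optimal solutions, denoted by $\pm w(M)=\pm(z(M),s(M))$. Both sets are semialgebraic and invariant under $M\mapsto M^U$, and $w(M^U)=\pm Uw(M)$.

For fixed feasible constraints, $v(0)$ is a finite concave function of $M_0$. Every optimal $w$ gives a supergradient $ww^T$. Since a concave function is differentiable almost everywhere, $\mathbb P(\mathcal F\setminus\mathcal G)=0$.

### 4.1. An Estimate by Rotations

A small rotation moves the optimal solution but changes the law of the data only slightly. This is an instance of a familiar way of proving anticoncentration; see, e.g., [6].

Let $e_1,\dots,e_n$ be the first $n$ coordinate vectors of $\mathbb R^N$, and put $\Omega_j=ee_j^T-e_je^T$. The map $A\mapsto[\Omega_j,A]$ is skew-adjoint, so

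$$\xi_j(M):=\frac{d}{d\tau}\log p\big(M^{\exp(\tau\Omega_j)}\big)\Big|_{\tau=0}=-\frac1\sigma\sum_{i=0}^m\operatorname{Tr}\big([\Omega_j,\bar M_i]G_i\big).\tag{8}$$

Accordingly, write $\xi=(\xi_1,\dots,\xi_n)=\sum_{i=0}^m\xi^i$, where $\xi^i$ is a linear function of $G_i$. For a unit vector $a\in\mathbb R^n$ we have $\|\sum_ja_j\Omega_j\|_F=\sqrt2$. Hence $G_i\mapsto\xi^i$ has operator norm at most $\sqrt8/\sigma$, and $\mathbb E\|\xi^i\|^2\le8n/\sigma^2$.

The $\xi^i$ are independent and centered. Therefore $W=3\sqrt n+2\|\xi\|$ satisfies

$$(\mathbb EW^2)^{1/2}\le L:=9\sqrt{n(m+1)}/\sigma.\tag{9}$$

For $r>0$ put

$$\psi_r(s)=\max\{-r,\min\{s,r\}\}\exp(-ns^2/2).$$

Define $\Psi_r(M)=\psi_r(s(M))z(M)$ on $\mathcal G$, and $\Psi_r=0$ elsewhere. This does not depend on the sign of $w(M)$, and $\|\Psi_r\|\le r$.

**Lemma 4.1.** *Let $r:\mathcal G\to[0,\infty)$ be measurable and invariant under $M\mapsto M^U$. Then*

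$$\mathbb P\big(M\in\mathcal G,\ |s(M)|\le r(M)\big)\le\mathbb E[1_{\mathcal G}\,rW].\tag{10}$$

*If $r$ is a constant in $(0,1/(2\sqrt n)]$, this probability is also at most*

$$3r\sqrt n+2\,|\mathbb E\,\Psi_r^T\xi|.\tag{11}$$

**Proof.** Fix $A\in\mathcal G$ and put $r=r(A)$. For orthogonal $U$, write $(z,s)=Uw(A)$, $\pi(U)=p(A^U)$ and $\xi=\xi(A^U)$. Let $dU$ be normalized Haar measure.

Suppose first that $0<r\le1/(2\sqrt n)$. Let $D_j$ denote differentiation along $U\mapsto\exp(\tau\Omega_j)U$. Then

$$D_js=z_j,\qquad D_jz_j=-s,\qquad D_j\pi=\xi_j\pi.$$

The function $\psi_r(s)z_j\pi$ is Lipschitz, so its $D_j$-derivative has integral zero. Summing over $j$ gives

$$\int\big[\psi_r'(s)(1-s^2)-ns\psi_r(s)+\psi_r(s)z^T\xi\big]\pi\,dU=0.$$

Almost everywhere, $\psi_r'(s)=1_{\{|s|\le r\}}\exp(-ns^2/2)-ns\psi_r(s)$. Thus

$$\int_{|s|\le r}(1-s^2)\exp(-ns^2/2)\,\pi\,dU=\int\big[ns\psi_r(s)(2-s^2)-\psi_r(s)z^T\xi\big]\pi\,dU.$$

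The factor multiplying $\pi$ on the left is at least $1/2$. Also, $0\le ns\psi_r(s)\le r\sqrt n\exp(-1/2)$. Hence

$$\int_{|s|\le r}\pi\,dU\le\int\big[3r\sqrt n-2\psi_r(s)z^T\xi\big]\pi\,dU\le\int rW\pi\,dU.\tag{12}$$

The inequality between the outer terms holds for every $r\ge0$. Indeed, the left side vanishes if $r=0$, and $rW\ge1$ if $r>1/(2\sqrt n)$.

Now integrate over $A\in\mathcal G$. Lebesgue measure on the data space is invariant under $A\mapsto A^U$. By Fubini's theorem, the outer inequality in (12) gives (10), and the first inequality gives (11). □

### 4.2. The Size of the Optimal Solution

**Theorem 4.2.** *In the model (7), almost surely on $\mathcal F$, condition (1) holds and (QCRQ) has a unique optimal solution $x^*$. For every $R>0$,*

$$\mathbb P(M\in\mathcal F,\ \|x^*\|\ge R)\le\frac1{\sigma R}\min\Big\{9\sqrt{n(m+1)},\ Cn\log(m+2)\sqrt{n+\log(m+2)}\Big\},$$

*where $C$ is an absolute constant.*

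**Proof.** Taking $r=0$ in (10) shows that, almost surely on $\mathcal F$, the unique optimal pair of (H) is not at infinity. This gives (1) and the uniqueness of $x^*$. If $\|x^*\|\ge R$, then $|s(M)|\le r:=1/R$. So the first bound follows from (9) and (10).

For the second bound we may assume $R\ge2\sqrt n$, since otherwise it is trivial for large $C$. We estimate (11) by resampling one matrix at a time. Let $M'$ be an independent copy of $M$, and let $M^{(i)}$ be $M$ with $M_i$ replaced by $M_i'$. Let $E_i$ be the event $\Psi_r(M)\ne\Psi_r(M^{(i)})$. Since $\xi^i$ is centered and independent of $M^{(i)}$,

$$|\mathbb E\,\Psi_r(M)^T\xi^i|\le2r\,\mathbb E\big[1_{E_i}\|\xi^i\|\big].\tag{13}$$

For $i\ge1$, let $B_i$ be the event that $M\in\mathcal G$ and $w(M)^TM_i'w(M)>0$. Let $B_i'$ be the same event with $M_i$ and $M_i'$ exchanged. Outside $B_i\cup B_i'$ and a null set, the homogeneous problems for $M$ and $M^{(i)}$ are either both infeasible, or each has a unique optimal pair that is feasible for the other. In the latter case the two pairs coincide. Hence $\mathbb P(E_i)\le2\mathbb P(B_i)$.

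We bound $Z=\sum_{i=1}^m1_{B_i}$ by the symmetrization argument of [17]. By a form of Warren's theorem [8], $k\ge N$ polynomials of degree at most two in $N$ variables realize at most $(44k/N)^N$ sign patterns in $\{-,0,+\}^k$. Repeating polynomials if necessary, the $2m$ forms given by $M_i,M_i'$, $i\ge1$, realize at most $T=(44(m+1))^N$ patterns.

Condition on the unordered pairs $\{M_i,M_i'\}$. Their orders are independent fair coins. For a fixed pattern, the probability that all the forms $M_i$ are nonpositive while at least $k$ of the forms $M_i'$ are positive is at most $2^{-k}$. Thus $\mathbb P(Z\ge k)\le T2^{-k}$, and $\mathbb EZ\le\log_2T+2$. It follows that

$$\sum_{i=0}^m\mathbb P(E_i)\le1+2\,\mathbb EZ\le C_1n\log(m+2)\tag{14}$$

for an absolute constant $C_1$.

Gaussian concentration for Lipschitz functions gives

$$\mathbb P\big(\|\xi^i\|>\sqrt8(\sqrt n+u)/\sigma\big)\le\exp(-u^2/2)\qquad(u\ge0).$$

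Integrating this tail from $b=\sqrt{2\log(m+2)}\ge1$, we get

$$\mathbb E\big[1_{E_i}\|\xi^i\|\big]\le\frac{\sqrt8}\sigma\Big((\sqrt n+b)\,\mathbb P(E_i)+\frac1{m+2}\Big).$$

Sum over $i$ and use (11), (13) and (14). □

### 4.3. The Size of the Margin

To bound the margin we must keep all nearly optimal and nearly feasible points away from infinity. We do so by showing that, up to sign, they typically form a set of small diameter. This is a continuous counterpart of the isolation estimates of Beier and Vöcking [3].

**Theorem 4.3.** *In the model (7), put $K=100\,N^{9/4}(m+1)^{3/4}\sigma^{-2}$. For every $t>0$,*

$$\mathbb P(M\in\mathcal F,\ \rho(M)<t)\le\mathbb P(M\in\mathcal F,\ \gamma(M)<t)\le K\sqrt t.$$

**Proof.** The first inequality follows from (3). For the second we may assume $t\le1$. Let $J=(0,I,\dots,I)$ and

$$\mathcal E=\{M:v(-t)<\infty\}=\{M:M+tJ\in\mathcal F\}\subseteq\mathcal F.$$

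Translating the density gives

$$\mathbb P(\mathcal F\setminus\mathcal E)\le t\int|\partial_Jp|\le t\sqrt{mN}/\sigma.\tag{15}$$

For $M\in\mathcal E$ put $\delta=v(-t)-v(t)+2t$ and

$$\mathcal N=\{w\in S:\ w^TM_iw\le t\ (i\ge1),\ \ w^TM_0w\le v(t)+\delta\},$$

$$\omega=\max_{w,u\in\mathcal N}\|ww^T-uu^T\|_F.$$

Set $\omega=0$ outside $\mathcal E$. This function is invariant under $M\mapsto M^U$.

Let $M\in\mathcal E\cap\mathcal G$. Then $w(M)\in\mathcal N$. If $\gamma(M)<t$, then (6) shows that $\mathcal N$ also contains a point at infinity. Since $\min_\pm\|w\pm u\|\le\|ww^T-uu^T\|_F$ for unit vectors, we get $|s(M)|\le\omega$. With $q=Wp$, Lemma 4.1 yields

$$\mathbb P(M\in\mathcal E,\ \gamma(M)<t)\le\int_{\mathcal E}\omega q.\tag{16}$$

*Step 1: reduction to second differences.* Let $V(M)=v(t)$ where this is finite, and $V(M)=0$ elsewhere. As a function of $M_0$, $V$ is concave and 1-Lipschitz. Identify a symmetric matrix $B$ with the tuple $(B,0,\dots,0)$. For $h>0$ put

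$$\Gamma_B(M)=2V(M)-V(M+hB)-V(M-hB)\ge0.$$

For $M\in\mathcal E$ and $w,u\in\mathcal N$,

$$V(M+hB)\le V(M)+\delta+h\,u^TBu,\qquad V(M-hB)\le V(M)+\delta-h\,w^TBw.$$

Adding these, and then exchanging $w$ and $u$, gives $h|w^TBw-u^TBu|\le2\delta+\Gamma_B(M)$. Average over a standard Gaussian symmetric matrix $B$, and maximize over $w,u$. We obtain

$$\sqrt{2/\pi}\;h\,\omega\le2\delta+\mathbb E_B\Gamma_B(M).\tag{17}$$

*Step 2: the integral of $\Gamma_B$.* By (8) and (9),

$$|\partial_BW|\le2\sqrt8\,\|B\|_F/\sigma^2\le L\|B\|_F/\sigma,\qquad \int W|\partial_Bp|\le L\|B\|_F/\sigma.$$

Hence $\int|\partial_Bq|\le2L\|B\|_F/\sigma$. A change of variables gives

$$\int\Gamma_Bq=\int\big(V(M)-V(M-hB)\big)\big(q(M)-q(M-hB)\big)\,dM\le\frac{2h^2L\|B\|_F^2}{\sigma}.$$

As $\mathbb E_B\|B\|_F^2\le N^2$,

$$\int(\mathbb E_B\Gamma_B)\,q\le2h^2N^2L/\sigma.\tag{18}$$

*Step 3: the integral of $\delta$.* Put $\tilde v(M)=\min\{v(0),\|M_0\|\}$, so that $|\tilde v|\le\|M_0\|$. The difference $\tilde v(M+tJ)-\tilde v(M-tJ)$ is nonnegative everywhere and equals $v(-t)-v(t)$ on $\mathcal E$.

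Commutators have trace zero, so (8) shows that $W$ is constant in the direction $J$. The same holds for $\|M_0\|$. In particular, $\|M_0\|W$ is independent of $\langle G,J\rangle$. Translating the density again,

$$\int_{\mathcal E}\big(v(-t)-v(t)\big)q\le2t\int\|M_0\|\,W|\partial_Jp|\le\frac{2t\sqrt{mN}}\sigma\,\mathbb E\big[\|M_0\|W\big].$$

The last expectation is at most $(1+N)L$, by the Cauchy–Schwarz inequality. Since $\int q\le L$, setting $a=N^{3/2}\sqrt{m+1}$ gives

$$\int_{\mathcal E}\delta q\le2tL\Big(1+\frac{(1+N)\sqrt{mN}}\sigma\Big)\le\frac{4taL}\sigma.\tag{19}$$

*Step 4: conclusion.* Combine (17)–(19) and take $h=2\sqrt{ta}/N$. Then

$$\int_{\mathcal E}\omega q\le\sqrt{\frac\pi2}\,\frac L\sigma\Big(\frac{8ta}h+2hN^2\Big)=8\sqrt{\frac\pi2}\,\frac{LN\sqrt{ta}}\sigma\le0.91\,K\sqrt t.$$

The right side of (15) is at most $0.01\,K\sqrt t$. Together with (16), this completes the proof. □

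Integrating the tail gives a nonconvex analogue of the logarithmic condition estimate of [7].

**Corollary 4.4.** *In the model (7),* $\ \mathbb E\big[1_{\mathcal F}\max\{0,\log(1/\rho(M))\}\big]\le2\log K+2$.

**Example 4.5 (Optimality of the tails).** Let $n=1$, $m=0$ and $\bar M_0=\operatorname{diag}(-1,1)$. Write $M_0=\begin{pmatrix}a&b\\b&c\end{pmatrix}$, and let $\lambda\le a$ be its smallest eigenvalue. The event $c-a\ge2$ has probability $1/2$. It is independent of $b$, which is a centered Gaussian variable of variance $\sigma^2/2$. On this event,

$$|x^*|=\frac{c-\lambda}{|b|}\ge\frac2{|b|},\qquad \gamma(M)=\frac{a-\lambda}2=\frac{b^2}{2(c-\lambda)}\le\frac{b^2}4.$$

So there is an absolute constant $c_0>0$ such that, for $R\ge1/\sigma$ and $t\le\sigma^2$,

$$\mathbb P(|x^*|\ge R)\ge\frac{c_0}{\sigma R},\qquad \mathbb P(\gamma(M)<t)\ge\frac{c_0\sqrt t}{\sigma}.$$

The order $1/(\sigma R)$ in Theorem 4.2 and the order $\sqrt t$ for $\gamma$ in Theorem 4.3 are therefore optimal. We do not claim optimality for the dependence on $n$ and $m$, for the power of $\sigma$ in $K$, or for the tail of $\rho$.

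**Example 4.6 (Noise in the numerator alone does not suffice).** Minimize $2x/(1+x^2)$ subject to $x\ge1$. With $x=\cot\theta$, the objective is $\sin2\theta$ on $0<\theta\le\pi/4$. Perturb $M_0$ by a matrix $\Delta$ with $\|\Delta\|<1/\sqrt2$. By Lemma 3.2, the new objective exceeds its limit at $\theta=0$ by at least $\sin2\theta-2\|\Delta\|\sin\theta>0$. None of these problems attains its infimum.
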